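\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\dist}{dist}

\title[Eigenvectors in Landmark Clustering]{A Short Proof of the Eigenvector Bound for Landmark Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random landmarks make spectral clustering linear in the number of data points, provided that the number of landmarks does not grow with the data. Wang and Lerman justified this by an eigenvector error bound that is independent of the sample size. Their proof relies on the consistency theorem for spectral clustering. We give a short self-contained proof. A relative error $\delta$ in a positive kernel changes the normalized operator by at most $4\delta$, whatever the underlying measure. This one inequality controls the landmark error. It also reduces the required spectral gap to the law of large numbers for matrices of a fixed size. The resulting bound is slightly stronger than the original: a logarithmic factor disappears from the number of landmarks, and the error constant depends only on the gap.
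\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering partitions $n$ points according to the leading eigenvectors of a normalized $n\times n$ kernel matrix. For large $n$, even writing this matrix down is too expensive. Landmark methods replace it by a random matrix of rank at most $D$, whose eigenvectors can be read off from a $D\times n$ factor.

The cost is linear in $n$ only if a fixed $D$ gives a fixed accuracy. The main theorem of Wang and Lerman~\cite[Theorem~4.5]{WL} says that it does. If the kernel is bounded below by $l>0$, then on the order of $(\delta l)^{-2}\log\frac{1}{\delta l}$ landmarks determine the second eigenvector up to an error $O(\delta)$, for every large $n$.

Their proof has two separate parts. One compares the exact matrix with its low-rank approximation. The other shows that the spectral gap of the exact matrix stays open as $n$ grows, and it rests on a substantial outside theorem. We observe that the first part, once stated for an arbitrary measure, implies the second.

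\subsection{Related Works}

The kernel estimate in~\cite{WL} adapts the covering argument of Rahimi and Recht~\cite{RR}, which was refined in~\cite{SuSc}. For Fourier features, Sriperumbudur and Szab\'o~\cite{SS} removed the logarithm by Dudley's entropy bound, and they also proved $L^r$ estimates. We pass from $L^r$ estimates to a uniform one by Morrey's inequality~\cite[Section~5.6]{Ev}. This is a classical device for random fields, familiar from proofs of Kolmogorov's continuity criterion.

The gap estimate in~\cite{WL} is taken from von Luxburg, Belkin and Bousquet~\cite{LBB}, whose proof uses Glivenko--Cantelli classes and collectively compact convergence of operators. Rosasco, Belkin and De Vito~\cite{RBD} simplified that theory for smooth weights. They pass from matrices to operators on an auxiliary reproducing kernel Hilbert space and apply concentration inequalities there. Our argument is closest to that of Koltchinskii and Gin\'e~\cite{KG}, who treat kernels without degree normalization by finite-rank truncation and the law of large numbers.

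Relative errors are a known tool for normalized kernels. Scetbon and Cuturi~\cite{SC} use them for random features in Sinkhorn scaling, and they appear in stability results for Laplacians~\cite{BIK,Di}. Among later analyses of fast spectral clustering, \cite{Wu} bounds the clustering objective for random binning features, and~\cite{Po} bounds the perturbation of the normalized matrix for the Nystr\"om method. Our last step is the standard residual argument behind the Davis--Kahan theorem~\cite{DK,YWS}.

\subsection{Contributions of This Paper}

The theorem, and the plan of combining a norm estimate with a spectral gap, belong to~\cite{WL}. We simplify the proof in three ways. First, the consistency theory of~\cite{LBB,RBD} is no longer needed, because the landmark approximation itself yields the gap. Second, one pointwise comparison replaces the three-term matrix decomposition of~\cite{WL} and its six norm estimates. Third, a moment computation replaces the net, the union bound and the optimization over the radius of the net.

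Apart from basic facts about integrals and compact self-adjoint operators, the proof uses only the strong law of large numbers and Weyl's eigenvalue inequality. It needs $O((\delta l)^{-2})$ landmarks, and its error constant does not involve the bounds on the kernel.

\subsection{Organization of This Paper}

Section~\ref{sec:kernel} fixes the kernels and their normalization. Section~\ref{sec:theory} states three estimates and derives the eigenvector bound, Theorem~\ref{thm:main}. The three estimates are proved in Appendices~\ref{app:unif}--\ref{app:eig}. Appendix~\ref{app:hyp}, which is not part of the proof, compares our hypotheses with the wording of~\cite{WL}.

\section{Kernels}\label{sec:kernel}

\subsection{Construction of Kernels}

Let $B$ be the closed unit ball of $\R^d$ and $(Y,\mu)$ a probability space. Let $f:B\times Y\to\R$ be measurable and differentiable in its first variable, with
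\begin{equation}\label{eq:f}
|f(x,y)|\le C_f,\qquad \|\nabla_x f(x,y)\|_2\le G(y),\qquad \|G\|_{L^{4d}(\mu)}\le C_f .
\end{equation}
The hypothesis of bounded derivatives in~\cite{WL} is the case of constant $G$. The kernel associated with $f$ is
\[
k(x,x')=\int_Y f(x,y)f(x',y)\,d\mu(y).
\]

\paragraph{\bf Examples}
Condition~\eqref{eq:f} holds for the Gaussian bumps $\exp(-\|x-y\|_2^2/2\sigma^2)$ and for the subspace features $\exp(-\dist(x,L)^2/\sigma^2)$, with any $\mu$. It also holds for the Fourier features $\sqrt2\cos(w^Tx+t)$ with Gaussian $w$. In particular, $f$ may change sign.

\subsection{Randomized Approximation}

Draw landmarks $y_1,\dots,y_D$ independently from $\mu$ and put
\[
\psi(x)=D^{-1/2}\,[f(x,y_1),\dots,f(x,y_D)]^T,\qquad \hat k(x,x')=\psi(x)^T\psi(x').
\]
Let the data $x_1,x_2,\dots$ be i.i.d.\ with law $P$, whose support is $\MM\subset B$. For $i,j\le n$, let $W_{ij}=k(x_i,x_j)$ and $\hat W_{ij}=\hat k(x_i,x_j)$. Let $\mb D$ and $\hat{\mb D}$ be the diagonal matrices of the row sums of $\mb W$ and $\hat{\mb W}$. The matrices to be compared are
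\[
\mb L_n=\mb D^{-1/2}\mb W\mb D^{-1/2},\qquad
\hat{\mb L}_{n,D}=\hat{\mb D}^{-1/2}\hat{\mb W}\hat{\mb D}^{-1/2}.
\]

\subsection{Normalized Operators}

Let $Q$ be a probability measure on any space, and let $\kappa$ be a symmetric measurable kernel on that space, bounded between two positive constants. We write $T(\kappa,Q)$ for the integral operator on $L^2(Q)$ with kernel
\[
\frac{\kappa(x,x')}{\sqrt{\rho(x)\rho(x')}},\qquad\text{where}\quad \rho(x)=\int\kappa(x,x')\,dQ(x')
\]
is the degree function. This operator is compact and self-adjoint.

Let $P_n$ be the uniform measure on $x_1,\dots,x_n$, with repeated points regarded as distinct. Then $L^2(P_n)$ is $\R^n$ with a rescaled Euclidean norm, and for positive kernels
\[
\mb L_n=T(k,P_n),\qquad \hat{\mb L}_{n,D}=T(\hat k,P_n).
\]

The operators built from $k$ or $\hat k$ are positive semidefinite. For a compact positive semidefinite operator $A$, we list the eigenvalues with multiplicity as $\lambda_0(A)\ge\lambda_1(A)\ge\cdots$, continuing with zeros if the rank is finite. Weyl's inequality states that, for two such operators on the same space,
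\begin{equation}\label{eq:weyl}
|\lambda_j(A)-\lambda_j(A')|\le\|A-A'\|\qquad\text{for all } j,
\end{equation}
where $\|\cdot\|$ is the operator norm.

\section{Theoretical Analysis}\label{sec:theory}

We first bound the error in the kernel, which does not involve the data. We then carry this bound over to the eigenvectors.

\subsection{Uniform Convergence}

Let $\Delta_D=\sup_{B\times B}|\hat k-k|$. At each point, both $\hat k-k$ and its gradient are averages of $D$ independent centered terms, so both have size $D^{-1/2}$. Morrey's inequality turns this into the following bound, proved in Appendix~\ref{app:unif}.

\begin{theorem}\label{thm:unif}
For every $D\ge1$, we have $\E\,\Delta_D\le 45\,C_f^2\sqrt{d/D}$.
\end{theorem}

Only the mean is needed below, but an exponential tail follows at once. Changing one landmark changes $\Delta_D$ by at most $2C_f^2/D$, so the bounded differences inequality~\cite{Mc} gives $\Pb[\Delta_D\ge\E\Delta_D+t]\le\exp(-Dt^2/(2C_f^4))$ for $t>0$.

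\subsection{Convergence of Eigenvectors}

As in~\cite{WL}, we treat two clusters, so that the eigenvector of interest is the second one. The two hypotheses below are those of Assumption~4.2 and Appendix~D of that paper.

\begin{assumption}\label{as:main}
There is $l>0$ such that $k\ge l$ on $\MM\times\MM$. The second largest eigenvalue of $T=T(k,P)$ is positive and simple, that is,
\[
\gamma:=\min\{\lambda_0(T)-\lambda_1(T),\ \lambda_1(T)-\lambda_2(T)\}>0 .
\]
\end{assumption}

The idea is to read the bound $\Delta_D\le\delta l$ as the relative bound $|\hat k-k|\le\delta k$. Relative bounds survive integration against any positive measure, so they pass through the degree normalization.

\begin{lemma}\label{lm:rel}
Let $Q$ be a probability measure, and let $\kappa,\tilde\kappa$ be symmetric kernels bounded between positive constants. If $|\tilde\kappa-\kappa|\le\delta\kappa$ with $0<\delta\le1/2$, then
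\[
\|T(\tilde\kappa,Q)-T(\kappa,Q)\|\le4\delta .
\]
\end{lemma}

The lemma holds for $P$ and for all the $P_n$ at once. To compare their spectra, we may therefore replace $k$ by a single kernel of finite rank. The problem then concerns matrices of a fixed size, and the law of large numbers gives the next lemma.

\begin{lemma}\label{lm:eig}
If $k\ge l>0$ on $\MM\times\MM$, then almost surely $\lambda_j(\mb L_n)\to\lambda_j(T)$ for every $j$.
\end{lemma}

We now combine these statements. Fix $0<\delta<1/2$ and $0<p<1$, and suppose that
\begin{equation}\label{eq:D}
D\ge\frac{c_p}{\delta^2l^2},\qquad c_p=d\left(\frac{90\,C_f^2}{1-p}\right)^2 .
\end{equation}
By Theorem~\ref{thm:unif} and Markov's inequality, $\Delta_D\le\delta l$ outside an event of probability at most $(1-p)/2$. In that case $\hat k\ge l/2$ on $\MM\times\MM$, so $\hat{\mb L}_{n,D}$ is well defined, and Lemma~\ref{lm:rel} gives
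\begin{equation}\label{eq:close}
\|\hat{\mb L}_{n,D}-\mb L_n\|\le4\delta\qquad\text{for all } n .
\end{equation}
By Lemma~\ref{lm:eig} for $j=0,1,2$, there is $N_p$, depending only on $p$, $k$ and $P$, such that outside a second event of probability at most $(1-p)/2$,
\begin{equation}\label{eq:gap}
|\lambda_j(\mb L_n)-\lambda_1(\mb L_n)|\ge\gamma/2\qquad\text{for all } j\ne1 \text{ and } n>N_p .
\end{equation}

Assume~\eqref{eq:close} and~\eqref{eq:gap}, and let $n>N_p$. Let $\mb v$ and $\hat{\mb v}$ be unit eigenvectors for $\lambda=\lambda_1(\mb L_n)$ and $\hat\lambda=\lambda_1(\hat{\mb L}_{n,D})$. Write $\hat{\mb v}=a\mb v+\mb w$ with $\mb w\perp\mb v$, and choose the sign of $\hat{\mb v}$ so that $a\ge0$. By~\eqref{eq:gap}, \eqref{eq:close} and~\eqref{eq:weyl},
\[
\frac\gamma2\|\mb w\|_2\le\|(\mb L_n-\lambda\mb I)\hat{\mb v}\|_2
=\|(\mb L_n-\hat{\mb L}_{n,D})\hat{\mb v}+(\hat\lambda-\lambda)\hat{\mb v}\|_2\le8\delta .
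\]
Moreover, $\|\hat{\mb v}-\mb v\|_2^2=2(1-a)\le2(1-a^2)=2\|\mb w\|_2^2$. Since $16\sqrt2<23$, we have proved the main theorem.

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:f} and Assumption~\ref{as:main} hold, and let $0<p<1$. There are constants $c_p$, given by~\eqref{eq:D}, and $N_p$ with the following property. If $0<\delta<1/2$ and $D\ge c_p/(\delta l)^2$, then with probability at least $p$, for all $n>N_p$, the matrix $\hat{\mb L}_{n,D}$ is well defined and
\[
\|\hat{\mb v}_{1,n}-\mb v_{1,n}\|_2\le\frac{23}{\gamma}\,\delta .
\]
Here $\mb v_{1,n}$ and $\hat{\mb v}_{1,n}$ are unit eigenvectors for the second largest eigenvalues of $\mb L_n$ and $\hat{\mb L}_{n,D}$, signed so that their inner product is nonnegative.
\end{theorem}

Wang and Lerman take $D$ proportional to $(\delta l)^{-2}\log\frac1{\delta l}$. The logarithm is at least $\log2$ whenever $\delta l\le1/2$, and in particular whenever $l\le1$. Their version then follows with the constant $c_p/\log 2$. For larger $l$ the logarithm can tend to zero and must be absorbed into the constant, whereas~\eqref{eq:D} is valid for every $l$. The proof does not require the landmarks to be independent of the data.

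The same argument applies to any other simple positive eigenvalue of $T$. For $K$ clusters it is enough that $\gamma_K=\lambda_{K-1}(T)-\lambda_K(T)>0$. Take $\hat{\mb v}$ to be one of the $K$ leading unit eigenvectors of $\hat{\mb L}_{n,D}$, and $\lambda$ the eigenvalue of $\mb L_n$ with the same index. Let $\mb w$ be the component of $\hat{\mb v}$ orthogonal to the $K$ leading eigenvectors of $\mb L_n$. With $N_p$ chosen for this gap, the residual estimate gives $\|\mb w\|_2\le16\delta/\gamma_K$.

\section{Conclusion}

Degree normalization is stable under relative errors in the kernel, uniformly in the measure. For the empirical measure, this shows that the landmark error does not depend on $n$. For the empirical and population measures together, it shows that the spectral gap persists. The low-rank factorization that makes landmark clustering fast thus also supplies the spectral convergence needed to analyze it.

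\appendix

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

Let $\Omega=B\times B\subset\R^{2d}$ and $q=4d$. In this appendix $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm for the uniform probability measure on $\Omega$. We use two textbook inequalities, both verified below. Morrey's inequality says that a differentiable function $h$ with bounded gradient satisfies
\begin{equation}\label{eq:morrey}
\sup_\Omega|h|\le\|h\|_q+4\sqrt2\,\|\nabla h\|_q .
\end{equation}
The Marcinkiewicz--Zygmund inequality says that i.i.d.\ random vectors $\xi_s$ with $\E|\xi_s|^q\le R^q$ satisfy
\begin{equation}\label{eq:mz}
\Big(\E\Big|\frac1D\sum_{s=1}^D(\xi_s-\E\xi_s)\Big|^q\Big)^{1/q}\le5R\sqrt{d/D}.
\end{equation}

Put $F_s(x,x')=f(x,y_s)f(x',y_s)$ and $h=\hat k-k=\frac1D\sum_s(F_s-\E F_s)$. By~\eqref{eq:f}, $|F_s|\le C_f^2$ and $|\nabla F_s|\le\sqrt2\,C_fG(y_s)$, so we may differentiate under the expectation. At each point of $\Omega$, \eqref{eq:mz} applies to $h$ with $R=C_f^2$ and to $\nabla h$ with $R=\sqrt2\,C_f^2$. By~\eqref{eq:morrey}, Jensen's inequality and Fubini's theorem,
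\[
\E\,\Delta_D\le\big(\E\|h\|_q^q\big)^{1/q}+4\sqrt2\,\big(\E\|\nabla h\|_q^q\big)^{1/q}\le(5+40)\,C_f^2\sqrt{d/D}.
\]

\emph{Verification of~\eqref{eq:morrey}.} The set $\Omega$ is convex with diameter $2\sqrt2$, so for $z,w\in\Omega$,
\[
|h(z)|\le|h(w)|+2\sqrt2\int_0^1|\nabla h(z+t(w-z))|\,dt .
\]
Average over $w$. The map $w\mapsto z+t(w-z)$ sends $\Omega$ into itself with Jacobian $t^{2d}$. By H\"older's inequality, the average of the integrand is at most $t^{-2d/q}\|\nabla h\|_q=t^{-1/2}\|\nabla h\|_q$. Finally, $\int_0^1t^{-1/2}dt=2$.

\emph{Verification of~\eqref{eq:mz}.} With $\zeta_s=\xi_s-\E\xi_s$, expand $|\sum_s\zeta_s|^q$ into the terms $\langle\zeta_{s_1},\zeta_{s_2}\rangle\cdots\langle\zeta_{s_{q-1}},\zeta_{s_q}\rangle$. Each term has mean at most $(2R)^q$ by H\"older's inequality, and has mean zero if some index occurs exactly once. The remaining terms involve at most $2d$ distinct indices, so their number is at most $\binom{D}{2d}(2d)^{q}\le(2edD)^{q/2}$. (If $D<2d$, even the total number $D^q$ is below the last bound.) Take $q$-th roots and use $2\sqrt{2e}<5$. \qed

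\section{Proof of Lemma~\ref{lm:rel}}\label{app:rel}

Let $\rho,\tilde\rho$ be the two degree functions and $\tau,\tilde\tau$ the two normalized kernels. Integrating the hypothesis gives $|\tilde\rho-\rho|\le\delta\rho$. Hence $\tilde\tau/\tau$ lies between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$, and so $|\tilde\tau-\tau|\le4\delta\tau$. We finish with Schur's test. For $g\in L^2(Q)$ and $H=T(\tilde\kappa,Q)-T(\kappa,Q)$, the inequality $2ab\le a^2+b^2$ and the symmetry of $\kappa$ give
\begin{align*}
|\langle g,Hg\rangle|
&\le4\delta\iint\kappa(x,x')\frac{|g(x)|}{\sqrt{\rho(x)}}\frac{|g(x')|}{\sqrt{\rho(x')}}\,dQ(x')\,dQ(x)\\
&\le4\delta\iint\kappa(x,x')\frac{g(x)^2}{\rho(x)}\,dQ(x')\,dQ(x)=4\delta\int g^2\,dQ .
\end{align*}
Since $H$ is self-adjoint, $\|H\|\le4\delta$. \qed

\section{Proof of Lemma~\ref{lm:eig}}\label{app:eig}

Let $0<\epsilon<1/2$. By Theorem~\ref{thm:unif}, some finite list of landmarks gives a kernel $\tilde k(x,x')=\varphi(x)^T\varphi(x')$ with $|\tilde k-k|\le\epsilon l$. Fix one such list, so that $\varphi:B\to\R^m$ is a bounded nonrandom map.

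For $Q=P$ or $Q=P_n$, the degree function of $\tilde k$ is $\rho_Q(x)=\varphi(x)^T\int\varphi\,dQ$, and it is at least $l/2$ on $\MM$. We have $T(\tilde k,Q)=VV^*$, where $V:\R^m\to L^2(Q)$ sends $a$ to $a^T\varphi/\sqrt{\rho_Q}$. Hence $T(\tilde k,Q)$ has the same nonzero eigenvalues, with multiplicity, as the $m\times m$ matrix
\[
S_Q=V^*V=\int\frac{\varphi\varphi^T}{\rho_Q}\,dQ .
\]
By the strong law of large numbers, $\int\varphi\,dP_n\to\int\varphi\,dP$ almost surely, and then $1/\rho_{P_n}\to1/\rho_P$ uniformly on $\MM$. A second use of the strong law gives, almost surely,
\[
S_{P_n}=\frac1n\sum_{i=1}^n\frac{\varphi(x_i)\varphi(x_i)^T}{\rho_P(x_i)}+o(1)\longrightarrow S_P .
\]
Now apply Lemma~\ref{lm:rel} to $P_n$ and to $P$. By~\eqref{eq:weyl}, for every $j$,
\[
|\lambda_j(\mb L_n)-\lambda_j(T)|\le4\epsilon+\|S_{P_n}-S_P\|+4\epsilon .
\]
Let $n\to\infty$, and then let $\epsilon\to0$ along a sequence. \qed

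\section{Remarks on the Hypotheses}\label{app:hyp}

\paragraph{\bf The gap}
In~\cite{WL} the operator $T$ acts on continuous functions. Its kernel is continuous, so it maps $L^2(P)$ into that space, and the nonzero eigenvalues and their multiplicities agree in the two settings. The largest eigenvalue is $1$ and is simple, because
\[
\langle g,g-Tg\rangle=\frac12\iint k(x,x')\Big(\frac{g(x)}{\sqrt{\rho(x)}}-\frac{g(x')}{\sqrt{\rho(x')}}\Big)^2dP(x)\,dP(x')
\]
vanishes exactly for multiples of $\sqrt\rho$. Thus $\gamma$ is the gap denoted by $2c$ in~\cite[Appendix~D]{WL}.

\paragraph{\bf The value $p=1$}
The statement in~\cite{WL} formally allows $p=1$, but this value has to be excluded. In $\R^2$, let $P$ be uniform on $\{\pm e_1,\pm e_2\}$. Let $\mu$ give mass $1/3$ to each of $\pm e_1$ and $1/6$ to each of $\pm e_2$, and let $f(x,y)=1+x^Ty/2$. Then $k\ge5/6$, and the nonzero eigenvalues of $T$ are $1$, $1/12$ and $1/24$.

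Let $D\ge2$, let $4$ divide $n$, and draw the landmarks independently of the data. With positive probability the four points occur equally often in the data, and the set of landmarks is $\{e_2,-e_2\}$. Then $\mb v_{1,n}$ is proportional to the vector of first coordinates of the data, while the entries of $\hat{\mb v}_{1,n}$ depend only on the second coordinates. The two vectors are orthogonal, so the error is $\sqrt2$ however large $D$ and $n$ are.

\end{document}
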